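# A Decidability Dichotomy for Probabilistic Conditional Independence with Partially Known Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The implication problem for conditional independence (CI) statements is decidable when the domain size of every random variable is given, and undecidable in general. We show how far the first hypothesis can be relaxed. Call a variable *free* if its domain size is not given. We prove that implication is decidable, for any number of free variables, if for every two of them the sets of antecedents in which they occur are nested or disjoint. Every pattern of occurrences that violates this condition leads to an undecidable problem. In particular, implication is decidable with one free variable and undecidable with two, even if all other variables are binary. We also show that non-implication in the decidable case is complete for a doubly exponential analogue of the existential theory of the reals. All results hold for finite, for positive, and for countable probability models.

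## 1 Introduction

Independence information elicited from domain experts usually concerns two kinds of variables. Some are observable and have a known number of states. Others, such as unobserved common causes, have a number of states that nobody is prepared to specify. Checking such information for consistency amounts to deciding the implication problem for CI statements when only some of the domain sizes are known.

When all of them are known, the problem is decidable, also relative to positive measures (Niepert [1]). For binary variables it lies in EXPSPACE (Hannula et al. [2]) and is co-NEXPTIME-hard (Makowski [3]). When only some domains are bounded it is undecidable (Li [4]), and it remains so when none are (Li [5], Kühne and Yashfe [6]). Classical decidable cases without domain bounds include saturated statements (Geiger and Pearl [7]), marginal statements (Geiger et al. [8]), the recursive sets of statements that define Bayesian networks (Geiger and Pearl [9]), and instances with two antecedents (Studený [10]). These results leave open how much of the hypothesis of Niepert's theorem is needed.

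We will answer this question in terms of the *scopes* of the antecedents, that is, the sets of free variables they mention. First, we will extend Niepert's theorem to all instances whose scopes are *hierarchical* (Theorem 3.5). This covers every instance with a single free variable. Second, we will show that every non-hierarchical family of scopes gives an undecidable problem, already for binary fixed variables and positive measures (Theorems 5.1 and 5.2). Third, we will determine the exact complexity of the hierarchical case (Theorem 6.2). Both lower bounds come from one translation of real arithmetic into CI statements, which we develop in Section 4.

## 2 Preliminaries

Throughout, $S$ is a finite set of variables, partitioned into a set $F$ of *fixed* variables and a set $H$ of *free* variables. Each $s\in F$ comes with a positive integer $k_s$, written in binary. Juxtaposition of sets denotes their union. Binary variables take the values $\pm1$.

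**Definition 2.1.** A *probability model* assigns a domain of size $k_s$ to each $s\in F$, a non-empty finite or countably infinite domain to each $u\in H$, and a probability measure $P$ to the product of the domains. We write $\mathcal P^\omega$ for the class of all models, $\mathcal P$ for those with finite domains, and $\mathcal P^+$ for those in $\mathcal P$ that give every point positive probability.

Thus $\mathcal P^+\subseteq\mathcal P\subseteq\mathcal P^\omega$. The letter $\mathcal K$ will stand for any one of these three classes.

**Definition 2.2.** A *CI statement* has the form $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. A measure $P$ *satisfies* it if
$$P^{ABC}(\mathbf s|_{ABC})\,P^{C}(\mathbf s|_{C})=P^{AC}(\mathbf s|_{AC})\,P^{BC}(\mathbf s|_{BC})$$
at every point $\mathbf s$ of the sample space, where superscripts denote marginals. The *scope* of the statement is $ABC\cap H$.

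**Definition 2.3.** An *instance* consists of $F$, $H$, the numbers $k_s$, a set $\mathcal C$ of *antecedents* and a set $\mathcal D$ of *consequents*. A *countermodel* satisfies every statement in $\mathcal C$ and none in $\mathcal D$. We say that $\mathcal C\models\mathcal D$ relative to $\mathcal K$ if there is no countermodel in $\mathcal K$.

**Proposition 2.4** (Niepert [1, Theorem 3.2 and Corollary 3.3]). *For instances with $H=\emptyset$, implication is decidable relative to $\mathcal P$ and relative to $\mathcal P^+$.*

Niepert's proof expresses the existence of a countermodel by an existential sentence over the reals, with one unknown for each point of the sample space. The sentence can be written in time polynomial in the sizes of the instance and of the sample space.

## 3 On the Decidability of Implication Problems with Free Variables

In this section we will bound the domains of the free variables in a countermodel. The required condition, and its name, are borrowed from the hierarchical queries of probabilistic database theory (Dalvi and Suciu [11]).

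**Definition 3.1.** A family $\mathcal T$ of subsets of $H$ is *hierarchical* if there are no distinct $u,v\in H$ and $T_1,T_2,T_3\in\mathcal T$ with
$$T_1\cap\{u,v\}=\{u\},\qquad T_2\cap\{u,v\}=\{v\},\qquad T_3\cap\{u,v\}=\{u,v\}.$$
An instance is *hierarchical* if the scopes of its antecedents form a hierarchical family.

Let $\mathcal C_u$ be the set of antecedents that mention $u$. An instance is hierarchical exactly if $\mathcal C_u$ and $\mathcal C_v$ are nested or disjoint for all $u,v\in H$. Nothing is required of the fixed variables or of the consequents.

**Example 3.2.** Let $F=\{a,b,c\}$ and $H=\{u,v\}$. The antecedents $I(a,b|u)$ and $I(c,v|au)$ give a hierarchical instance. Adding $I(b,c|v)$ destroys this property.

We need two elementary facts. The second is the usual tool for bounding auxiliary and hidden variables (Ahlswede and Körner [12], Rosset et al. [13]).

**Lemma 3.3.** *Let $P$ satisfy $I(A,B|C)$ and let $u\in ABC$. Then every mixture $P^\circ$ of the conditional measures $P(\cdot\mid u=\mathbf u)$ satisfies $I(A,B|C)$.*

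*Proof.* By symmetry assume $u\in AC$. Then $P^\circ$ is $P$ multiplied by a function of $AC$. Whenever $P^\circ(\mathbf a,\mathbf c)>0$, we therefore have $P^\circ(\mathbf b|\mathbf a,\mathbf c)=P(\mathbf b|\mathbf a,\mathbf c)=P(\mathbf b|\mathbf c)$, which does not depend on $\mathbf a$. □

**Lemma 3.4.** *A countable mixture of probability measures on an $m$-element set is a mixture of at most $m$ of them.*

*Proof.* We may assume that all weights are positive. The mixture lies in the closed convex hull of the measures. It is not on the relative boundary, since a supporting hyperplane through it must contain all the measures. Hence it lies in their convex hull, and Carathéodory's theorem applies in dimension $m-1$. □

Reweighting $u$ as in Lemma 3.3 may destroy the antecedents that do not mention $u$. In a hierarchical instance, they can be restored by gluing the new measure to the old one.

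**Theorem 3.5.** *Consider a hierarchical instance with $n\ge1$ free variables, and let*
$$N=(|\mathcal D|+1)^{n}\prod_{s\in F}k_s .$$
*If the instance has a countermodel in $\mathcal K$, then it has one in $\mathcal K$ in which every free variable has at most $N^{2^{n-1}}$ values. Consequently, implication for hierarchical instances is decidable relative to each of $\mathcal P^+$, $\mathcal P$ and $\mathcal P^\omega$, and the answers for $\mathcal P$ and $\mathcal P^\omega$ agree.*

*Proof.* Let $P$ be a countermodel. For each $d\in\mathcal D$ fix a point $\mathbf s_d$ at which the equation of Definition 2.2 for $d$ fails. For $u\in H$, define the *label* of $u$ to be the value of $u$ if this is one of the values $\mathbf s_d|_u$, and a new symbol $*$ otherwise. Each label takes at most $|\mathcal D|+1$ values.

Enumerate $H$ as $u_1,\dots,u_n$ with $|\mathcal C_{u_1}|\ge\dots\ge|\mathcal C_{u_n}|$. For $i<j$, the set $\mathcal C_{u_j}$ is then contained in $\mathcal C_{u_i}$ or disjoint from it. We modify $P$ in $n$ steps. After step $i$ the measure will satisfy $\mathcal C$, violate each $d\in\mathcal D$ at $\mathbf s_d$, and give positive probability to at most $N^{2^{j-1}}$ values of $u_j$ for each $j\le i$.

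Let $P$ be the measure before step $i$. Put
$$K=\{u_j \mid j\ge i,\ \mathcal C_{u_j}\subseteq\mathcal C_{u_i}\},\qquad R=S\setminus K .$$
Let $M$ be the tuple consisting of the fixed variables, the variables $u_1,\dots,u_{i-1}$, and the labels of $u_i,\dots,u_n$. We observe the following.

(a) If an antecedent mentions $u_i$, then each of its variables belongs to $K$ or is a component of $M$.

(b) If an antecedent does not mention $u_i$, then all its variables belong to $R$.

(c) For every $E\subseteq S$ and $d\in\mathcal D$, the event $E=\mathbf s_d|_E$ is determined by $M$.

The number of values of $M$ with positive probability is at most $N\prod_{j<i}N^{2^{j-1}}=N^{2^{i-1}}$. Apply Lemma 3.4 to the conditional laws of $M$ given $u_i$. It yields a mixture $P^\circ$ of at most $N^{2^{i-1}}$ of the measures $P(\cdot\mid u_i=\mathbf u)$ under which $M$ has the same law as under $P$. Define the conditional product
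$$P'(\mathbf s)=\frac{P^\circ(K=\mathbf s|_K,\ M=\mathbf m)\;P(R=\mathbf s|_R,\ M=\mathbf m)}{P(M=\mathbf m)},\qquad \mathbf m=M(\mathbf s),$$
with $P'(\mathbf s)=0$ if the denominator vanishes.

Each component of $M$ is a function of a single variable, so the set $\{M=\mathbf m\}$ is the product of a set of values of $K$ and a set of values of $R$. Summing over the second factor shows that $(K,M)$ has the same law under $P'$ as under $P^\circ$. Summing over the first shows that $(R,M)$ has the same law under $P'$ as under $P$.

By (a) and Lemma 3.3, $P'$ satisfies the antecedents that mention $u_i$. By (b) it satisfies the others. By (c) it violates each $d$ at $\mathbf s_d$. The laws of $u_1,\dots,u_{i-1}$ are unchanged, and $u_i$ has the same law as under $P^\circ$. This completes step $i$. After step $n$ we delete from the domains of the free variables all values of probability zero.

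It remains to consider positivity. Suppose that the support of $P$ before step $i$ is a product set. The support $\Omega$ of $P^\circ$ is the same product with a smaller factor for $u_i$. If $\mathbf s\in\Omega$, both factors in the numerator of $P'(\mathbf s)$ are positive. Conversely, if both are positive, every coordinate of $\mathbf s$ lies in the corresponding factor of $\Omega$. So $P'$ has support $\Omega$. By induction, a countermodel in $\mathcal P^+$ is transformed into one in $\mathcal P^+$.

To decide an instance, apply Proposition 2.4 to each of the finitely many choices of domain sizes within the bound. □

**Corollary 3.6.** *Implication relative to $\mathcal K$ is decidable for arbitrary $\mathcal C$ and $\mathcal D$ if the domain sizes of all but one of the variables are given.*

Theorem 3.5 also applies, with arbitrary consequents and any choice of fixed variables, if the scopes form a chain or if at most two antecedents mention free variables. The scopes form a chain for saturated and for recursive sets of antecedents.

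Moreover, a free variable that occurs in no conditioning set of an antecedent can be ignored when testing Definition 3.1. Replacing it by its label preserves the antecedents, the violations and positivity, so it can be treated as a fixed variable with at most $|\mathcal D|+1$ values. This covers marginal antecedents. The decidability of all the classical cases listed in the introduction thus has a common explanation, although their specialized algorithms are far more efficient.

## 4 Real Arithmetic and CI Statements

We will now simulate constraints on real-valued functions of the free variables, while keeping control of the scopes.

**Definition 4.1.** A *system* over a non-empty set $H$ consists of function symbols $f_1,\dots,f_p$, each with a *type* $T_i\subseteq H$, and finitely many *conditions*
$$\forall V\exists:\ \theta(f_1,\dots,f_p).$$
Here $V\subseteq H$, and $\theta$ is a quantifier-free formula over $0,1,+,-,\cdot,=,<$. A *solution* consists of non-empty countable sets $\Lambda_u$ for $u\in H$ and functions $f_i:\Lambda_H\to\mathbb R$, where $\Lambda_T=\prod_{u\in T}\Lambda_u$, such that

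- $f_i(\mathbf h)$ depends only on $\mathbf h|_{T_i}$, and
- for every condition, every $\mathbf t\in\Lambda_V$ has an extension $\mathbf h\in\Lambda_H$ for which $\theta(f_1(\mathbf h),\dots,f_p(\mathbf h))$ holds.

The solution is *finite* if all $\Lambda_u$ are finite.

For $V=H$ a condition says that $\theta$ holds everywhere, and for $V=\emptyset$ that it holds somewhere.

### 4.1 Orthogonality Configurations

A *configuration* is a finite set of symbols together with two sets $E_0,E_1$ of pairs of distinct symbols. A *realization* in a Euclidean space assigns a vector to each symbol so that the pairs in $E_0$ are orthogonal and the pairs in $E_1$ are not. We write $\sim$ for equality up to a non-zero factor.

The next lemma is a form of von Staudt's classical construction, which Boege [14] applied to Gaussian CI statements. We include a proof because we must exclude degenerate realizations.

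**Lemma 4.2.** *Given polynomials $q_1,\dots,q_r\in\mathbb Z[\tau_1,\dots,\tau_p]$ as arithmetic circuits with constants $0$ and $1$, one can construct in polynomial time a configuration with symbols $e_1,\dots,e_4$, $a_1,\dots,a_p$, $b_1,\dots,b_r$, among others, that has the following properties.*

*(i) For every realization in a space $W$ of dimension at most three, there are $\tau\in\mathbb R^p$ and a linear isomorphism $\Phi:W\to\mathbb R^3$ such that*
$$\Phi e_1\sim(1,0,0),\quad \Phi e_3\sim(0,0,1),\quad \Phi a_i\sim(\tau_i,0,1),\quad \Phi b_j\sim(q_j(\tau),0,1).$$
*The map $\Phi$ depends only on the vectors $e_1,\dots,e_4$.*

*(ii) For every $\tau\in\mathbb R^p$ there is a realization in $\mathbb R^3$ in which $e_1,e_2,e_3$ are the unit vectors, $e_4=(1,1,1)$, $a_i=(\tau_i,0,1)$ and $b_j=(q_j(\tau),0,1)$.*

*Proof.* For $1\le i<j\le4$ introduce a symbol $\ell_{ij}$ that is orthogonal to $e_i$ and $e_j$ and not orthogonal to the other two $e_k$. Then any three of $e_1,\dots,e_4$ are linearly independent. Hence $\dim W=3$ and $e_4=c_1e_1+c_2e_2+c_3e_3$ with all $c_i\neq0$. Let $\Phi$ send $c_ie_i$ to the $i$-th unit vector.

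We regard some symbols $a$ as the projective points $\Phi a$, and others $\ell$ as the projective lines $\Phi(\ell^\perp)$. Orthogonality of a point and a line then means incidence. Write $(\alpha,\beta)$ for the point $(\alpha,\beta,1)$. Then $e_3=(0,0)$ and $e_4=(1,1)$, while $\ell_{12}$, $\ell_{13}$ and $\ell_{34}$ are the line at infinity, the horizontal axis and the diagonal. Require $a_i$ to be orthogonal to $\ell_{13}$ and not to $\ell_{12}$. This says that $a_i=(\tau_i,0)$ for some real $\tau_i$.

Every further point or line is the meet of two earlier lines or the join of two earlier points. We require it to be orthogonal to both. We also require it to be non-orthogonal to a new auxiliary symbol, which forces it to be non-zero. In each step below the two earlier objects are distinct for every $\tau$, so the new point or line is uniquely determined.

Joining a finite point with $e_1$ or $e_2$ gives the horizontal or vertical line through it. With these lines and the diagonal, we obtain $(\alpha,\beta)$ from $(\alpha,0)$ and $(\beta,0)$, and we obtain $(\beta,0)$ from $(\alpha,\beta)$. Call $\alpha$ *available* if $(\alpha,0)$ has been constructed. Thus $0$, $1$ and all $\tau_i$ are available.

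Let $\alpha,\beta,\gamma$ be available. Join $(0,0)$ with $(1,\alpha)$, meet this line with $\ell_{12}$, join the result with $(0,\beta)$, and meet that line with the vertical through $(\gamma,0)$. The outcome is $(\gamma,\alpha\gamma+\beta)$. So sums and products are available. The number $-1$ is available because the line through $(0,1)$ and $(1,2)$ meets the horizontal axis in $(-1,0)$. Each gate therefore costs a bounded number of symbols, and we let $b_j$ be the point $(q_j(\tau),0)$. This proves (i).

For (ii), carry out the construction in $\mathbb R^3$. Represent finite points with last coordinate $1$ and lines by normal vectors, and give each auxiliary symbol the vector of its partner. □

### 4.2 Deriving Many Dependencies from One

Non-orthogonality will correspond to dependence. The following statements let one violated consequent enforce many dependencies, each of them at every value of a conditioning set.

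**Definition 4.3.** Let $T$ be a set of variables, and let $(\alpha_j,\beta_j)$, $1\le j\le m$, be pairs of binary variables outside $T$ with $\alpha_j\ne\beta_j$. Take new binary variables $y,y',y_1,\dots,y_m$. The set $\mathcal G(T)$ for these pairs consists of $I(yy',T|\emptyset)$ and, for each $j$,
$$I(\alpha_j,y_j|\beta_jT),\qquad I(y_j,y|\alpha_jT),\qquad I(y,y'|y_jT).$$
We call $(y,y')$ its *output*.

**Lemma 4.4.** *(i) Suppose that $P$ satisfies $\mathcal G(T)$ and violates $I(y,y'|\emptyset)$. Then $\alpha_j$ and $\beta_j$ are dependent given $T=\mathbf t$, for every $j$ and every $\mathbf t$ of positive probability.*

*(ii) Let $Q$ be a positive measure, with finite domains, on a set of variables that includes $T$ and the pairs. Suppose that for all $j$ and $\mathbf t$,*
$$\mathbb E[\alpha_j|\mathbf t]=\mathbb E[\beta_j|\mathbf t]=0,\qquad \rho_j(\mathbf t):=\mathbb E[\alpha_j\beta_j|\mathbf t]\neq0 .$$
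*Then $Q$ is the marginal of a positive measure that satisfies $\mathcal G(T)$ and has $\mathbb E y=\mathbb E y'=0$ and $\mathbb E[yy']\ne0$.*

*Proof.* (i) Condition on $T=\mathbf t$. By $I(yy',T|\emptyset)$, the variables $y$ and $y'$ remain dependent. The statements $I(x,x'|\emptyset)$ and $I(x,x''|x')$ always imply $I(x,x''|\emptyset)$. If $\alpha_j$ and $\beta_j$ were independent, three applications of this rule would give the independence of $\alpha_j$ and $y_j$, then of $y_j$ and $y$, and then of $y$ and $y'$. This is a contradiction.

(ii) Since $Q$ is positive, the constant $1$ and the distinct variables among the $\alpha_j$ are linearly independent functions on the support of $Q(\cdot|\mathbf t)$. Hence there is a function $\varphi$ on the sample space of $Q$ with $\mathbb E[\varphi|\mathbf t]=0$ and $\mathbb E[\varphi\alpha_j|\mathbf t]=1$ for all $j$ and $\mathbf t$. Define
$$P=\frac{Q}{2^{m+2}}\Big(1+\eta\,\varphi y+\eta^3yy'+\sum_{j=1}^m y_j\big(\eta\,\beta_j+\eta^2\rho_j\,y+\eta\,\rho_j^{-1}y'\big)\Big).$$
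For small $\eta>0$ this is a positive probability measure with marginal $Q$. Given $T=\mathbf t$, the pair $(y,y')$ has law $(1+\eta^3yy')/4$. This yields $I(yy',T|\emptyset)$ and the stated moments.

Let $x,x',x''$ be binary with zero means and $\mathbb E[xx'x'']=0$. Then
$$\mathbb E[x|x']=\mathbb E[xx']\,x',\qquad \mathbb E[x''|x']=\mathbb E[x'x'']\,x',\qquad \mathbb E[xx''|x']=\mathbb E[xx''].$$
Two binary variables are independent exactly if they are uncorrelated. So $I(x,x''|x')$ holds if and only if $\mathbb E[xx'']=\mathbb E[xx']\,\mathbb E[x'x'']$.

Given $T=\mathbf t$, each triple in the following table has zero means and zero third moment. Its second moments are read off from the definition of $P$.

| $(x,x',x'')$ | $\mathbb E[xx']$ | $\mathbb E[x'x'']$ | $\mathbb E[xx'']$ |
|---|---|---|---|
| $(\alpha_j,\beta_j,y_j)$ | $\rho_j$ | $\eta$ | $\eta\rho_j$ |
| $(y_j,\alpha_j,y)$ | $\eta\rho_j$ | $\eta$ | $\eta^2\rho_j$ |
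| $(y,y_j,y')$ | $\eta^2\rho_j$ | $\eta/\rho_j$ | $\eta^3$ |

In each row the last entry is the product of the two before it. Hence $P$ satisfies $\mathcal G(T)$. □

### 4.3 The Translation

The key idea is that the centered functions of two binary variables form a Euclidean space of dimension at most three. Any further binary variable determines, through its conditional expectation, one vector of this space for each value of $H$.

**Proposition 4.5.** *From a system over $H$ one can compute in polynomial time an instance with free variables $H$, binary fixed variables and a single consequent $I(y,y'|\emptyset)$, such that:*

*(a) every antecedent has scope $\emptyset$ or $H$, apart from one antecedent of scope $V$ for each condition $\forall V\exists:\theta$;*

*(b) every countermodel in $\mathcal P^\omega$ yields a solution in which $\Lambda_u$ is the support of $u$;*

*(c) every finite solution yields a countermodel in $\mathcal P^+$.*

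*Proof.* We first turn every $\theta$ into a polynomial equation. Push negations to the atoms. Replace the atoms $g=0$, $g\neq0$, $g\ge0$, $g>0$ by the polynomials $g$, $g\zeta-1$, $g-\zeta^2$, $g\zeta^2-1$, respectively, using a new function symbol $\zeta$ of type $H$ for each atom. Replace conjunctions by sums of squares and disjunctions by products. Then $\theta$ holds exactly if the resulting polynomial vanishes for some values of the new symbols, so solvability over given sets $\Lambda_u$ is unaffected. We may thus assume that the conditions are $\forall V_j\exists: q_j=0$ for $1\le j\le r$.

Take the configuration of Lemma 4.2. Add new symbols $w_1,\dots,w_r$, and add the pairs $\{w_j,e_3\}$ and $\{w_j,b_j\}$ to $E_0$. Introduce a set $Z=\{z_1,z_2\}$ of binary variables, and a binary variable $x_a$ for each symbol $a$. The antecedents are listed in Figure 1, and the consequent is $I(y,y'|\emptyset)$. Property (a) is immediate.

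$$\begin{aligned}
&I(Z,H|\emptyset),\quad\text{and } I(u,H\setminus\{u\}|\emptyset)\text{ for }u\in H &&(1)\\
&I(x_{e_i},H|Z)\text{ for }i\le4,\quad\text{and } I(x_{a_i},H\setminus T_i|ZT_i)\text{ for }i\le p &&(2)\\
&I(x_a,x_b|ZH)\text{ for }\{a,b\}\in E_0\cup E_1,\quad\text{and } I(x_a,x_b|H)\text{ for }\{a,b\}\in E_0 &&(3)\\
&I(x_{w_j},V_j|Z)\text{ and } I(x_{w_j},x_{e_1}|Z)\text{ for }j\le r &&(4)\\
&\mathcal G(H)\text{ for the pairs }(x_a,x_b)\text{ with }\{a,b\}\in E_1,\text{ with output }(\hat y,\hat y') &&(5)\\
&\mathcal G(\emptyset)\text{ for }(\hat y,\hat y')\text{ and the pairs }(x_{w_j},x_{e_1}),\text{ with output }(y,y') &&(6)
\end{aligned}$$

Figure 1: The antecedents that encode a system.

(b) Let $P$ be a countermodel and let $\Lambda_u$ be the support of $u$. By (1), $H$ has support $\Lambda_H$ and is independent of $Z$. Apply Lemma 4.4(i) to (6) and then to (5). It shows that $x_{w_j}$ and $x_{e_1}$ are dependent, and that $x_a$ and $x_b$ are dependent given $H=\mathbf h$ for all $\{a,b\}\in E_1$ and $\mathbf h\in\Lambda_H$.

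Let $W$ be the space of real functions on the support of $Z$ with mean zero, with the covariance as inner product. Then $\dim W\le3$. For each symbol $a$ and each $\mathbf h\in\Lambda_H$ put
$$a(\mathbf h)=\mathbb E[x_a|Z,\mathbf h]-\mathbb E[x_a|\mathbf h].$$
This function of $Z$ lies in $W$, because $Z$ is independent of $H$. For $\{a,b\}\in E_0\cup E_1$, the first part of (3) gives
$$\operatorname{Cov}(x_a,x_b|\mathbf h)=\langle a(\mathbf h),b(\mathbf h)\rangle .$$
The covariance vanishes for pairs in $E_0$ by (3). It does not vanish for pairs in $E_1$, since dependent binary variables are correlated. So the vectors $a(\mathbf h)$ form a realization for every $\mathbf h$.

By (2), the vectors $e_i=e_i(\mathbf h)$ do not depend on $\mathbf h$, and hence neither does the map $\Phi$ of Lemma 4.2. Define $f=(f_1,\dots,f_p)$ by $\Phi a_i(\mathbf h)\sim(f_i(\mathbf h),0,1)$. Again by (2), $f_i$ depends only on $\mathbf h|_{T_i}$.

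Now fix $j$ and $\mathbf t\in\Lambda_{V_j}$. By (1) and the first statement in (4),
$$\sum_{\mathbf h}P(\mathbf h|\mathbf t)\,w_j(\mathbf h)=\mathbb E[x_{w_j}|Z,\mathbf t]-\mathbb E[x_{w_j}|\mathbf t]=\mathbb E[x_{w_j}|Z]-\mathbb E[x_{w_j}].$$
Also $e_1=\mathbb E[x_{e_1}|Z]-\mathbb E[x_{e_1}]$. The second statement in (4) therefore gives
$$\sum_{\mathbf h}P(\mathbf h|\mathbf t)\,\langle w_j(\mathbf h),e_1\rangle=\operatorname{Cov}(x_{w_j},x_{e_1})\ne0 .$$
Hence some extension $\mathbf h$ of $\mathbf t$ has $\langle w_j(\mathbf h),e_1\rangle\neq0$. If $q_j(f(\mathbf h))$ were non-zero, then by Lemma 4.2(i) the vector $e_1$ would lie in the span of $e_3$ and $b_j(\mathbf h)$, both of which are orthogonal to $w_j(\mathbf h)$. So $q_j(f(\mathbf h))=0$, and we have a solution.

(c) Take a finite solution. For each $\mathbf h$, let $a(\mathbf h)\in\mathbb R^3$ be the vectors of Lemma 4.2(ii) for $\tau=f(\mathbf h)$. For $\mathbf t\in\Lambda_{V_j}$, let $\pi_j(\mathbf t)>0$ be the fraction of the extensions $\mathbf h$ of $\mathbf t$ with $q_j(f(\mathbf h))=0$. Put
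$$w_j(\mathbf h)=\begin{cases}\big(1/\pi_j(\mathbf h|_{V_j}),\,0,\,0\big)&\text{if }q_j(f(\mathbf h))=0,\\ (0,0,0)&\text{otherwise.}\end{cases}$$
This vector is orthogonal to $e_3$ and $b_j(\mathbf h)$. Its average over the extensions of any $\mathbf t\in\Lambda_{V_j}$ is $(1,0,0)$.

Let $\chi(\mathbf z)=(z_1,z_2,z_1z_2)$. For small $\varepsilon>0$, define a positive measure by
$$Q(\mathbf h,\mathbf z,\mathbf x)=\frac1{4|\Lambda_H|}\prod_a\frac{1+\varepsilon\,x_a\langle a(\mathbf h),\chi(\mathbf z)\rangle}{2}.$$
It satisfies (1), (2) and the first part of (3) by construction. The components of $\chi$ are orthonormal and have mean zero, so for $a\ne b$,
$$\mathbb E[x_a|\mathbf h]=0,\qquad \mathbb E[x_ax_b|\mathbf h]=\varepsilon^2\langle a(\mathbf h),b(\mathbf h)\rangle .$$
This gives the rest of (3). Further, $\mathbb E[x_{w_j}|\mathbf z,\mathbf t]=\varepsilon z_1$ for every $\mathbf t\in\Lambda_{V_j}$, and $x_{e_1}$ is independent of all other variables given $Z$. This gives (4), as well as $\mathbb E[x_{w_j}x_{e_1}]=\varepsilon^2\neq0$.

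We can now apply Lemma 4.4(ii), first to (5) and then to (6). Each extension keeps the previous measure as a marginal, and so keeps the statements already verified. The result is a positive countermodel. □

## 5 On the Limits of Decidability

We can now show that Corollary 3.6 does not extend to a second free variable. A single antecedent that breaks the hierarchy suffices.

**Theorem 5.1.** *Implication relative to $\mathcal K$ is $\Pi^0_1$-hard, and hence undecidable, for instances with two free variables $u,v$, binary fixed variables and a single consequent. This holds even if only one antecedent has scope $\{u\}$ and only one has scope $\{v\}$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [15], it is $\Sigma^0_1$-complete to decide whether a given polynomial $G\in\mathbb Z[\nu_1,\dots,\nu_m]$ has a zero in $\mathbb N^m$, where $0\in\mathbb N$. For $1\le i\le m$ take function symbols $\nu_i$ of type $\emptyset$, $f_i$ of type $\{u\}$ and $g_i$ of type $\{v\}$. Impose the conditions
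$$\begin{aligned}
\forall\{u,v\}\exists:&\quad G(\nu)=0\ \wedge\ \textstyle\bigwedge_i f_i\le\nu_i,\\
\forall\emptyset\,\exists:&\quad \textstyle\bigwedge_i f_i=0,\\
\forall\{u\}\exists:&\quad \textstyle\bigwedge_i\,(g_i=f_i+1\ \vee\ g_i=f_i=\nu_i),\\
\forall\{v\}\exists:&\quad \textstyle\bigwedge_i f_i=g_i .
\end{aligned}$$

In any solution, the range of $f_i$ contains $0$ and is bounded above by $\nu_i$. By the last two conditions, if it contains a number $c\neq\nu_i$, then it contains $c+1$. Hence $\nu_i\in\mathbb N$ for each $i$, and $G$ has a zero in $\mathbb N^m$.

Conversely, let $\nu\in\mathbb N^m$ be a zero of $G$ and let $J=\max_i\nu_i$. Put $\Lambda_u=\Lambda_v=\{0,\dots,J\}$ and $f_i(j)=g_i(j)=\min(j,\nu_i)$. In the third condition, the value $j$ of $u$ is extended by the value $\min(j+1,J)$ of $v$. The other conditions are clear, so this is a finite solution.

By Proposition 4.5, the resulting instance has a countermodel in $\mathcal P^+$ if $G$ has a zero in $\mathbb N^m$, and none in $\mathcal P^\omega$ otherwise. The claim about scopes is part (a) of that proposition. □

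For a family $\mathcal T$ of subsets of a finite set $H$, let $\mathrm{Imp}(\mathcal T)$ be the implication problem for instances with free variables $H$ whose antecedents have their scopes in $\mathcal T\cup\{\emptyset\}$. The fixed variables remain part of the input. Niepert's theorem is the case $H=\emptyset$ of the following dichotomy.

**Theorem 5.2.** *Relative to each of $\mathcal P^+$, $\mathcal P$ and $\mathcal P^\omega$, the problem $\mathrm{Imp}(\mathcal T)$ is decidable if and only if $\mathcal T$ is hierarchical. Otherwise it is $\Pi^0_1$-hard, even for binary fixed variables and a single consequent, and it is $\Pi^0_1$-complete relative to $\mathcal P^+$ and $\mathcal P$.*

*Proof.* For hierarchical $\mathcal T$ use Theorem 3.5, or Proposition 2.4 if $H=\emptyset$. Otherwise take $u,v,T_1,T_2,T_3$ as in Definition 3.1, and an instance from Theorem 5.1. Replace each antecedent $I(A,B|C)$ of scope $T_i\cap\{u,v\}$ by
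$$I\big(A\cup(T_i\setminus\{u,v\}),\,B\,\big|\,C\big),$$
which has scope $T_i$. The new statement implies the old one, so every countermodel of the new instance marginalizes to one of the old. Conversely, a countermodel of the old instance extends to one of the new by making the variables in $H\setminus\{u,v\}$ uniform binary variables independent of everything else. Both operations preserve $\mathcal K$. This proves hardness.

Relative to $\mathcal P^+$ and $\mathcal P$, non-implication is recursively enumerable: as in (Abo Khamis et al. [16]), apply Proposition 2.4 to all choices of domain sizes in turn. □

We compare Theorem 5.1 with the closest earlier result, that of Li [4]. His reduction from periodic tiling uses four variables of unbounded domain to describe a torus, together with auxiliary variables that make them uniform. It rests on functional dependencies, and so on zero probabilities. Li also mentions Diophantine equations as a natural route, with integers represented by domain sizes, but notes that it is unclear how to define addition. Here numbers are represented by ratios of covariances. This makes addition available, allows positive measures, and lowers the number of free variables to the minimum permitted by Corollary 3.6.

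## 6 The Complexity of Hierarchical Instances

We first show that the bound of Theorem 3.5 has to be doubly exponential. Write $L_j=2^{2^j}$ and $[L]=\{0,\dots,L-1\}$.

**Proposition 6.1.** *For every $d$ there is a hierarchical instance of size polynomial in $d$, with $2d+2$ free variables and binary fixed variables, that has a countermodel in $\mathcal P^+$, and in which some free variable takes at least $2^{2^d}$ values in every countermodel.*

*Proof.* Take free variables $u_0,v_0,\dots,u_d,v_d$ and let $V_j=\{u_0,v_0,\dots,u_j,v_j\}$. Use function symbols $\lambda_j$ of type $\emptyset$, $f_j$ of type $\{u_j\}$ and $g_j$ of type $\{v_j\}$, with the conditions
$$\begin{aligned}
\forall\emptyset\,\exists:&\quad \lambda_0=2\ \wedge\ \textstyle\bigwedge_{j<d}\lambda_{j+1}=\lambda_j^2,\\
\forall\emptyset\,\exists:&\quad f_0=g_0=c &&(c=0,1),\\
\forall V_j\exists:&\quad f_{j+1}=g_{j+1}=f_j+\lambda_jg_j &&(0\le j<d).
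\end{aligned}$$
In any solution $\lambda_j=L_j$. By induction on $j$, the ranges of $f_j$ and $g_j$ contain $[L_j]$, so $|\Lambda_{u_d}|\ge L_d$. The identity functions on $\Lambda_{u_j}=\Lambda_{v_j}=[L_j]$ form a finite solution. Now apply Proposition 4.5. The scopes form a chain, so the instance is hierarchical. □

Let ETR be the set of true existential sentences over the ordered field of reals. Let $\mathrm{2NEXP}_{\mathbb R}$ be the class of languages that have a many-one reduction to ETR running in time $2^{2^{\mathrm{poly}}}$. Its singly exponential counterpart is studied by Bläser et al. [17]. The class contains 2-NEXPTIME by the Cook–Levin construction. It is contained in 2-EXPSPACE because ETR is in PSPACE (Canny [18]).

**Theorem 6.2.** *Relative to $\mathcal K$, non-implication for hierarchical instances is $\mathrm{2NEXP}_{\mathbb R}$-complete under polynomial-time many-one reductions. Hardness holds even for binary fixed variables, a single consequent, and scopes that form a chain.*

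*Proof.* For membership, give every free variable the number of values in Theorem 3.5. The sample space then has doubly exponential size, and we write down Niepert's sentence for it. This settles $\mathcal P$ and $\mathcal P^\omega$, since surplus values may have probability zero. For $\mathcal P^+$, add the requirement that a point has positive probability whenever each of its free coordinates has positive marginal probability.

For hardness, we use an intermediate problem. Given $d$ in unary and a quantifier-free formula $\theta$, it asks whether there is a function $c:[L_d]\to\mathbb R$ such that
$$\theta\big(i_1,c(i_1),\dots,i_9,c(i_9),L_0,\dots,L_d\big)\quad\text{holds for all }i_1,\dots,i_9\in[L_d].\tag{7}$$

Extend the system of Proposition 6.1 by free variables $o_1,\dots,o_9$, by function symbols $\alpha_k,\gamma_k$ of type $\{o_k\}$, and by the conditions
$$\begin{aligned}
\forall V_d\exists:&\quad \alpha_1=\dots=\alpha_9=f_d\ \wedge\ \gamma_1=\dots=\gamma_9,\\
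\forall H\exists:&\quad \theta(\alpha_1,\gamma_1,\dots,\alpha_9,\gamma_9,\lambda_0,\dots,\lambda_d).
\end{aligned}$$
Consider any solution. By the first new condition, each $i\in[L_d]$ has a real number $c(i)$ such that $(i,c(i))$ lies in the range of $(\alpha_k,\gamma_k)$ for every $k$. The second then gives (7). Conversely, a function $c$ satisfying (7) gives a finite solution with $\Lambda_{o_k}=[L_d]$, $\alpha_k$ the identity and $\gamma_k=c$. By Proposition 4.5, the intermediate problem reduces in polynomial time to non-implication for instances of the required form.

It remains to reduce an arbitrary language $X\in\mathrm{2NEXP}_{\mathbb R}$ to the intermediate problem. For an input $\sigma$, consider the corresponding existential sentence. Turn it into one polynomial equation as in the proof of Proposition 4.5, and name each gate by a new unknown. This gives a set of equations of the form
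$$\xi_i\xi_j+\xi_k=\xi_l\qquad(i,j,k,l\in[m]),$$
which has a real solution with $\xi_0=0$ and $\xi_1=1$ if and only if $\sigma\in X$. We may take $m=L_e$, with $e$ a polynomial in $|\sigma|$.

A fixed deterministic one-tape Turing machine computes this set from $\sigma$. We let it halt with the symbol $1$ in cell $i+mj+m^2k+m^3l$ exactly if the corresponding equation is present. It uses fewer than $R=L_{e'}$ steps and cells, for some polynomial $e'\ge e+2$. Regard the halting configuration as repeating, and put $d=e'+2$, so that $R^2+m\le L_d$.

For $t,s\in[R]$, we intend $c(tR+s)$ to be an integer code for the content of cell $s$ at time $t$, including the state if the head is there. We intend $c(R^2+i)$ to be $\xi_i$. Let $\theta$ be the conjunction of the following requirements.

1. The row $t=0$ is the initial configuration on $\sigma$.
2. Each entry of row $t+1<R$ is obtained by the transition rule from the at most three adjacent entries of row $t$.
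3. $c(R^2)=0$ and $c(R^2+1)=1$.
4. If $i,j,k,l<m$ and cell $i+mj+m^2k+m^3l$ of row $R-1$ holds the symbol $1$, then $c(R^2+i)\,c(R^2+j)+c(R^2+k)=c(R^2+l)$.

Each requirement is a universal statement about at most nine integers in $[L_d]$ and their $c$-values. Relations among the integers are expressed by polynomial equations and inequalities in a premise. The last requirement uses the most integers, namely four indices and five addresses. The formula $\theta$ can be written in time polynomial in $|\sigma|$.

Requirements 1 and 2 force $c$ to record the computation. Requirements 3 and 4 then say that the numbers $c(R^2+i)$ solve the equations. Hence (7) can be satisfied if and only if $\sigma\in X$. □

## 7 Conclusion

Deciding CI implication does not require all domain sizes to be known. We proved that the problem stays decidable whenever the free variables occur hierarchically in the antecedents, and that no larger family of scopes has this property. In particular, one domain size can always be left open, while two cannot. In the hierarchical case, doubly exponential domains are sufficient and sometimes necessary, and non-implication is $\mathrm{2NEXP}_{\mathbb R}$-complete.

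Our classification records which free variables a statement mentions, but not the positions in which they appear. The remark on conditioning sets in Section 3 shows that positions can yield further decidable cases. We leave a classification at that finer level open.
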